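# ON THE PERTURBATION PROPERTY OF NONCONVEX INEQUALITY SYSTEMS OVER NONCONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, at a regular point of a convex-composite inequality system over a closed convex set $C$, the perturbation property of best approximation is equivalent to a basic constraint qualification (BCQ). We extend their theorem to nonconvex $C$. Suppose that the constraints depend only on the component in a closed subspace $E$. We replace convexity of $C$ by the condition that, for every point, the weak limits of its minimizing sequences in $C$ project onto a convex subset of $E$. Regularity and the BCQ are expressed through a convex envelope, and they reduce to the original notions for convex $C$. For systems satisfying a compactness condition, Robinson's condition, and inclusion of the feasible set in its convexification, the ordinary BCQ relative to the closed convex hull of $C$ implies the perturbation property. This last statement holds for no larger class of closed sets.

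**Key words.** best approximation, nonconvex set, perturbation property, basic constraint qualification, convex envelope, Robinson's condition

**AMS subject classifications.** Primary, 41A65; Secondary, 41A29, 90C26

## 1. Introduction

Let $X,Y$ be real Hilbert spaces, and let $C\subseteq X$ be nonempty and closed, but not necessarily convex. Consider the system

$$
A_i(z):=H_i(F_i(z))\le 0,\qquad i=1,\dots,m, \tag{NIS}
$$

where $H_i:Y\to\mathbb R$ is continuous and convex and $F_i:X\to Y$ is continuously Fréchet differentiable. Write $\Omega$ for its solution set and put $K=C\cap\Omega$. For $x^*\in K$, let $I(x^*)=\{i:A_i(x^*)=0\}$. The set of nearest points to $x$ in a set $Z$ is denoted by $P_Z(x)$. Following Li and Ng [15], we say that $x^*$ has the *perturbation property* with respect to $C$ and (NIS) if, for every $x\in X$,

$$
x^*\in P_K(x)\iff x^*\in P_C\Big(x-\sum_{i\in I(x^*)}\lambda_ih_i\Big)\ \text{ for some }\lambda_i\ge0,\ h_i\in\partial A_i(x^*). \tag{1.1}
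$$

For convex $C$, this property was characterized by Deutsch, Li, and Ward [7] for affine constraints, and by Li and Jin [14] for convex or smooth ones. Li and Ng [15, Theorem 3.7] proved that, at a regular point of (NIS), it is equivalent to the BCQ for the convexified system. Later work treats Banach spaces [16], infinite systems [17], and convex feasible sets described by nonconvex functions [13, 18]. In these results $C$ remains convex. This is a substantial restriction. For convex $C$, (1.1) forces $P_K^{-1}(x^*)-x^*$ to be a cone, and so it can only describe best approximations from $K$ that are also best approximations from $\overline{\operatorname{conv}}\,K$.

For nonconvex $C$, the closest results concern exact convex relaxation. They include the classical consequences of Lyapunov's convexity theorem [2], low-rank approximation with convex constraints [9], and linear programming on the Stiefel manifold [21]. Chandrasekaran, Duff, Rodriguez, and Shu [4] give a topological sufficient condition for equality constraints on compact domains. Hou, Tang, Toh, and Wang [11] study dual representations of nonconvex proximal maps under affine constraints.

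Here we introduce the sets with *convex shadows* on a closed subspace $E$ (Definition 2.1), and consider systems that depend only on the component in $E$. The choice $E=X$ imposes no restriction on the system. For such sets and systems, Theorem 3.5 shows that a regular point has the perturbation property if and only if a convex BCQ holds. For convex $C$ and $E=X$, this is exactly the equivalence of Li and Ng. Theorem 3.8 verifies two of the three regularity requirements under Robinson's condition and a compactness condition that is automatic when $C$ is weakly closed. If, in addition, $K$ lies in the solution set of the convexified system, the ordinary BCQ relative to $\overline{\operatorname{conv}}\,C$ is sufficient for (1.1). It is then also necessary, provided the cones generated by the active $\partial H_i$ are closed (Corollary 3.9).

In section 4 we prove that convex shadows are necessary, even if (1.1) is required only for affine systems with a Slater point (Theorem 4.3). We also show that the compactness condition cannot be omitted. Section 5 gives applications to spheres, pointwise constraints in $L^2$, and matrices of bounded rank.

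## 2. Notation and preliminary results

We write $\mathbf I_Z$, $d_Z$, and $T_Z(z)$ for the indicator function, the distance function, and the contingent cone of a set $Z$, and $N_Z(z)=(Z-z)^\circ$. Weak convergence is denoted by $\rightharpoonup$, and the adjoint of an operator $L$ by $L^\top$. Throughout, $\hat C=\overline{\operatorname{conv}}\,C$, $E$ is a closed subspace of $X$, and $\pi$ is the orthogonal projection onto $E$.

Let $x^*\in K$. As in [15], the convexification of $A_i$ at $x^*$ is

$$
\tilde A_i(z)=H_i\big(F_i(x^*)+F_i'(x^*)(z-x^*)\big).
$$

By [15, Proposition 2.5], the Clarke subdifferential of $A_i$ satisfies

$$
\partial A_i(x^*)=\partial\tilde A_i(x^*)=F_i'(x^*)^\top\partial H_i(F_i(x^*)).
$$

Suppressing the dependence on $x^*$, put

$$
S=\{z:\tilde A_i(z)\le0\ \ \forall i\in I(x^*)\},\qquad M=\sum_{i\in I(x^*)}\mathbb R_+\partial A_i(x^*).
$$

An empty sum is $\{0\}$. Note that $M\subseteq N_S(x^*)$.

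Let $q=\frac12\|\cdot\|^2$. We use Asplund's function [1] and its conjugate:

$$
\varphi(y)=\sup_{c\in C}\{\langle y,c\rangle-q(c)\}=q(y)-\tfrac12d_C(y)^2,\qquad g=\varphi^*.
$$

The function $\varphi$ is continuous and convex. The function $g$ is the largest lower semicontinuous convex minorant of $q+\mathbf I_C$, and we call it the *envelope* of $C$. Thus

$$
g\ge q,\qquad g=q\ \text{ on }C,\qquad \operatorname{conv}C\subseteq\operatorname{dom}g\subseteq\hat C.
$$

Set $q_y=q-\langle y,\cdot\rangle$ and $g_y=g-\langle y,\cdot\rangle$. Since $g^*=\varphi$,

$$
\min_X g_y=\inf_Cq_y=-\varphi(y),\qquad \operatorname{argmin}g_y=\partial\varphi(y). \tag{2.1}
$$

In particular,

$$
P_C^{-1}(c)=\partial g(c)\qquad\forall c\in C. \tag{2.2}
$$

Hence the perturbation property of $x^*$ is the identity

$$
P_K^{-1}(x^*)=\partial g(x^*)+M. \tag{2.3}
$$

**DEFINITION 2.1.** (a) *A sequence $\{c_n\}\subseteq C$ is minimizing for $y$ if $\|y-c_n\|\to d_C(y)$. The set of weak limits of such sequences is denoted by $W_C(y)$.*

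(b) *The set $C$ has convex shadows on $E$ if $\pi W_C(y)$ is convex for every $y\in X$.*

(c) *The system* (NIS) *is carried by $E$ if $F_i=F_i\circ\pi$ for every $i$.*

**DEFINITION 2.2.** *The convexified system satisfies at $x^*$*

(a) *the BCQ relative to $\hat C$ if $N_{\hat C\cap S}(x^*)=N_{\hat C}(x^*)+M$;*

(b) *the envelope BCQ if $\partial(g+\mathbf I_S)(x^*)=\partial g(x^*)+M$.*

*Remark 2.1.* (a) If $C$ is weakly closed, then $W_C=P_C$. In particular, a closed convex set has convex shadows on every $E$.

(b) The envelope BCQ is a BCQ relative to a convex function, of the kind studied in [8]. If $C$ is convex, then $g=q+\mathbf I_C$. If $C$ lies in the unit sphere, then $g=\frac12+\mathbf I_{\hat C}$. In both cases the two conditions of Definition 2.2 coincide.

We shall use three known results. For (a), see [5, Chapter 1, Theorems 3.1 and 5.1]. Part (b) is due to Robinson [19]; see [3, Corollary 2.91 and Lemma 2.100]. For (c), see [3, Theorem 2.168].

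**PROPOSITION 2.3.** *Let $Z,Z'$ be Hilbert spaces, let $f:Z\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $D\subseteq Z'$ be closed and convex.*

(a) *If $f$ is bounded below, then $f+\frac12\|\cdot-y\|^2$ attains its infimum for a dense set of $y\in Z$.*

(b) *Let $Q\subseteq Z$ be closed and convex, let $\Phi:Z\to Z'$ be $C^1$, and let $p\in Q\cap\Phi^{-1}(D)$. If $0\in\operatorname{int}(\Phi(p)+\Phi'(p)(Q-p)-D)$, then*

$$
T_{Q\cap\Phi^{-1}(D)}(p)=\{d\in T_Q(p):\Phi'(p)d\in T_D(\Phi(p))\}.
$$

(c) *Let $f$ be convex, and let $\ell:Z\to Z'$ be continuous and affine with linear part $L$. If $0\in\operatorname{int}(\ell(\operatorname{dom}f)-D)$, then, for $p\in\operatorname{dom}f\cap\ell^{-1}(D)$,*

$$
\partial(f+\mathbf I_D\circ\ell)(p)=\partial f(p)+L^\top N_D(\ell(p)).
$$

A *recovery sequence* for $z\in\operatorname{dom}g$ is a sequence $\{c_n\}\subseteq C$ with $c_n\rightharpoonup z$ and $q(c_n)\to g(z)$. Let $R$ be the set of points that have one. If $C$ is weakly closed, then $R=C$ and every recovery sequence converges in norm. The next lemma is standard in substance.

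**LEMMA 2.4.** (a) *If $z_k\in R$, $z_k\rightharpoonup z$, and $\limsup g(z_k)\le g(z)<\infty$, then $z\in R$.*

(b) *$W_C(y)=R\cap\partial\varphi(y)$.*

(c) *$W_C(y)$ is nonempty and weakly compact, and $\partial\varphi(y)=\overline{\operatorname{conv}}\,W_C(y)$.*

*Proof.* (a) Weak lower semicontinuity gives $g(z_k)\to g(z)$. Fix a recovery sequence for each $z_k$, and let $\{v_j\}$ be dense in the closed span of all their terms. From the $k$th sequence select $c_k$ with

$$
|q(c_k)-g(z_k)|<1/k,\qquad |\langle c_k-z_k,v_j\rangle|<1/k\quad(j\le k).
$$

Then $\{c_k\}$ is bounded and $c_k-z_k\rightharpoonup0$. So $\{c_k\}$ is a recovery sequence for $z$.

(b) If $\{c_n\}$ is minimizing for $y$ and $c_n\rightharpoonup z$, then $g_y(z)\le\lim q_y(c_n)=-\varphi(y)$. By (2.1) equality holds, so $z\in\partial\varphi(y)$ and $q(c_n)\to g(z)$. Conversely, a recovery sequence for a point of $\partial\varphi(y)$ is minimizing for $y$, again by (2.1).

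(c) Minimizing sequences are bounded, so $W_C(y)\ne\emptyset$. Let $y_k\to y$ and $z_k\in W_C(y_k)$. Since $\|z_k-y_k\|\le d_C(y_k)$, a subsequence converges weakly to some $z$. Along it,

$$
g(z_k)=\langle y_k,z_k\rangle-\varphi(y_k)\to\langle y,z\rangle-\varphi(y)\le g(z).
$$

Weak lower semicontinuity forces equality. Hence $z\in W_C(y)$ by (a) and (b). Taking $y_k=y$ and using the Eberlein–Šmulian theorem, we obtain weak compactness.

Next take $y_k=y+d/k$, where $d\in X$, and let $w\in\partial\varphi(y)$. Monotonicity of $\partial\varphi$ gives $\langle d,z_k\rangle\ge\langle d,w\rangle$, so $\langle d,z\rangle\ge\langle d,w\rangle$ for some $z\in W_C(y)$. By separation, $w\in\overline{\operatorname{conv}}\,W_C(y)$. The other inclusion follows from (b). $\square$

## 3. Reformulation of best approximation over a closed set

The following lemma replaces the convexity of $C$ in all later arguments. It is a partial version of the principle of Klee and Saint Raymond that convexity of the minimizer sets of all linear perturbations forces convexity of a function; see [6, 20].

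**LEMMA 3.1.** *Suppose that $C$ has convex shadows on $E$. For every $x\in X$ and $z\in\operatorname{dom}g$, there is $\bar z\in R$ such that $\pi\bar z=\pi z$ and $g_x(\bar z)\le g_x(z)$.*

*Proof.* The function $g_x+\frac k2\|\pi(\cdot-z)\|^2$ is lower semicontinuous, convex, and coercive. Let $z_k$ minimize it, and put $y_k=x-k\pi(z_k-z)$. Then $y_k\in\partial g(z_k)$, that is, $z_k\in\partial\varphi(y_k)$.

The set $\pi W_C(y_k)$ is convex and weakly compact, so it equals $\pi\partial\varphi(y_k)$ by Lemma 2.4(c). Choose $\bar z_k\in W_C(y_k)$ with $\pi\bar z_k=\pi z_k$. Both points minimize $g_{y_k}$, and $y_k-x\in E$. Therefore $g_x(\bar z_k)=g_x(z_k)$, and

$$
g_x(\bar z_k)+\tfrac k2\|\pi(\bar z_k-z)\|^2\le g_x(w)\qquad\text{whenever }\pi w=\pi z. \tag{3.1}
$$

Take $w=z$. Since $g_x\ge q_x$, the sequence $\{\bar z_k\}$ is bounded and $\pi\bar z_k\to\pi z$. Passing to a subsequence, let $\bar z_k\rightharpoonup\bar z$. Then $\pi\bar z=\pi z$ and $g_x(\bar z)\le g_x(z)$. Now (3.1) with $w=\bar z$ gives $\limsup g(\bar z_k)\le g(\bar z)$. Hence $\bar z\in R$ by Lemma 2.4(a). $\square$

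For $x^*\in K$, let $\mathcal T$ be the contingent cone of $\{(z,t):z\in\Omega,\ t\ge g(z)\}$ at $(x^*,g(x^*))$.

**DEFINITION 3.2.** *The point $x^*\in K$ is regular (with respect to $C$, $E$, and* (NIS)*) if the following conditions hold:*

(R1) *$K\subseteq S$;*

(R2) *$(z-x^*,\,g(z)-g(x^*))\in\overline{\operatorname{conv}}\,\mathcal T$ for every $z\in S\cap\operatorname{dom}g$;*

(R3) *for some $\delta>0$, every $z\in R\cap\Omega$ with $\|\pi(z-x^*)\|<\delta$ has a recovery sequence contained in $K$.*

**PROPOSITION 3.3.** (a) *If $C$ is weakly closed, then* (R3) *holds.*

(b) *If every $F_i$ is affine, then* (R1) *and* (R2) *hold.*

(c) *If $C$ is convex, then $x^*$ is regular if and only if it is regular in the sense of* [15, Definition 3.4], *that is,*

$$
K\subseteq C\cap S\subseteq x^*+\overline{\operatorname{conv}}\,T_K(x^*). \tag{3.2}
$$

*Proof.* (a) Here $R\cap\Omega=K$, and constant sequences suffice.

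(b) Here $\Omega\subseteq S$, and the two sets agree near $x^*$. For $z\in S\cap\operatorname{dom}g$, an initial part of the segment from $(x^*,g(x^*))$ to $(z,g(z))$ therefore lies in the set defining $\mathcal T$.

(c) Since $g=q+\mathbf I_C$, we have $\mathcal T=\{(d,s):d\in T_K(x^*),\ s\ge\langle x^*,d\rangle\}$. Its closed convex hull is given by the same formula with $\overline{\operatorname{conv}}\,T_K(x^*)$ in place of $T_K(x^*)$. As $q(z)-q(x^*)\ge\langle x^*,z-x^*\rangle$, condition (R2) is the second inclusion in (3.2). Condition (R1) is the first, and (R3) holds by (a). $\square$

**LEMMA 3.4.** *Suppose that $C$ has convex shadows on $E$, that* (NIS) *is carried by $E$, and that* (R2) *and* (R3) *hold at $x^*\in K$. Let $\psi:X\to\mathbb R$ be $C^1$ and weakly sequentially continuous, with $\psi=\psi\circ\pi$. If $x^*$ minimizes $q_x+\psi$ on $K$, then*

$$
x-\nabla\psi(x^*)\in\partial(g+\mathbf I_S)(x^*).
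$$

*Proof.* Let $z\in\Omega\cap\operatorname{dom}g$ with $\|z-x^*\|<\delta$, and take $\bar z$ from Lemma 3.1. Then $\bar z\in R\cap\Omega$. By (R3), it has a recovery sequence $\{k_n\}\subseteq K$. Thus

$$
g_x(z)+\psi(z)\ge g_x(\bar z)+\psi(\bar z)=\lim_n\,(q_x+\psi)(k_n)\ge g_x(x^*)+\psi(x^*).
$$

It follows that $s\ge\langle x-\nabla\psi(x^*),d\rangle$ for every $(d,s)\in\mathcal T$, and hence for every $(d,s)\in\overline{\operatorname{conv}}\,\mathcal T$. Now apply (R2). $\square$

We can now prove the first main result.

**THEOREM 3.5.** *Suppose that $C$ has convex shadows on $E$ and that* (NIS) *is carried by $E$. Let $x^*\in K$ be regular. Then*

$$
P_K^{-1}(x^*)=\partial(g+\mathbf I_S)(x^*)=P_{C\cap S}^{-1}(x^*), \tag{3.3}
$$

*and the following statements are equivalent:*

(i) *The convexified system satisfies the envelope BCQ at $x^*$.*

(ii) *The perturbation property holds at $x^*$ for $C$ and the system $\tilde A_i\le0$, $i\in I(x^*)$.*

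(iii) *The perturbation property holds at $x^*$ for $C$ and* (NIS).

*Proof.* We have

$$
P_K^{-1}(x^*)\subseteq\partial(g+\mathbf I_S)(x^*)\subseteq P_{C\cap S}^{-1}(x^*)\subseteq P_K^{-1}(x^*).
$$

The first inclusion is Lemma 3.4 with $\psi=0$. The second holds because $g=q$ on $C$, and the third follows from (R1). This proves (3.3). By (2.3), each of the three statements says that the set in (3.3) equals $\partial g(x^*)+M$. $\square$

*Remark 3.1.* Take $C$ convex and $E=X$. By Remark 2.1 and Proposition 3.3(c), Theorem 3.5 is then the equivalence (i)$\iff$(i\*)$\iff$(iii) of [15, Theorem 3.7], with the same hypotheses.

Proposition 3.3(a),(b) gives the following case, in which regularity is automatic.

**COROLLARY 3.6.** *Let $C$ be weakly closed with convex shadows on $E$. Suppose that* (NIS) *is carried by $E$ and that every $F_i$ is affine. Then a point of $K$ has the perturbation property if and only if the envelope BCQ holds there.*

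It remains to verify (R2) and (R3) for nonlinear systems and for sets that are not weakly closed. Put $F=(F_1,\dots,F_m):X\to Y^m$ and

$$
D=\prod_{i=1}^mH_i^{-1}(\mathbb R_-),\qquad \ell_z(b)=F(z)+F'(z)(b-z),\qquad G=F'(x^*)^\top N_D(F(x^*)).
$$

Then $\Omega=F^{-1}(D)$ and $M\subseteq G$.

**DEFINITION 3.7.** (a) *Robinson's condition holds at $x^*\in K$ if*

$$
0\in\operatorname{int}\big(\ell_{x^*}(\operatorname{dom}g)-D\big). \tag{3.4}
$$

(b) *The system* (NIS) *is compact along $C$ if, for every $z\in R$ and every recovery sequence $\{c_n\}$ for $z$,*

$$
F(c_n)\to F(z),\qquad F'(c_n)\to F'(z),\qquad F'(z)(c_n-z)\to0\quad\text{in norm}. \tag{3.5}
$$

*Remark 3.2.* Every system is compact along a weakly closed set. Thus (b) is no restriction if $C$ is convex or $\dim X<\infty$. For arbitrary $C$, it holds if $F$ *factors compactly*, meaning that $F=\Phi\circ L$ with $L$ a compact linear operator into a Hilbert space and $\Phi$ of class $C^1$. Note also that (3.5) implies $\ell_{c_n}\to\ell_z$ uniformly on bounded sets.

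**THEOREM 3.8.** *Suppose that $C$ has convex shadows on $E$, that* (NIS) *is carried by $E$ and compact along $C$, and that Robinson's condition holds at $x^*\in K$. Then the following assertions hold.*

(a) *Conditions* (R2) *and* (R3) *are satisfied, and*

$$
P_K^{-1}(x^*)\subseteq\partial(g+\mathbf I_S)(x^*)=P_C^{-1}(x^*)+G. \tag{3.6}
$$

(b) *The BCQ relative to $\hat C$ at $x^*$ implies the envelope BCQ at $x^*$. The converse holds if $\mathbb R_+\partial H_i(F_i(x^*))$ is closed for each $i\in I(x^*)$.*

*Proof.* The sets $B_r=\{g\le r\}$ are convex and weakly compact, so the increasing sets $U_r=\ell_{x^*}(B_r)-D$ are closed and convex. By (3.4) and Baire's theorem, some $U_r$ has an interior point $v$. After enlarging $r$, we also have $-\varepsilon v\in U_r$ for some $\varepsilon>0$, and then $0\in\operatorname{int}U_r$. Thus there are $r,\alpha>0$ such that

$$
\{v\in Y^m:\|v\|\le2\alpha\}\subseteq\ell_{x^*}(B_r)-D. \tag{3.7}
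$$

Every $b\in B_r$ satisfies $\|b\|\le\sqrt{2r}$.

*Verification of* (R2). Apply Proposition 2.3(b) to $Q=\operatorname{epi}g$ and $\Phi(z,t)=F(z)$. Let $z\in S\cap\operatorname{dom}g$. The vector $(z-x^*,g(z)-g(x^*))$ is tangent to the convex set $Q$. Also $F'(x^*)(z-x^*)\in T_D(F(x^*))$, because $S$ is convex and agrees with $\ell_{x^*}^{-1}(D)$ near $x^*$. So the vector belongs to $\mathcal T$.

*Verification of* (R3). We correct a recovery sequence by penalization, in the manner of Ioffe's proof of error bounds [12]. Since $\ell_z=\ell_{\pi z}$ and $F$ is $C^1$, there is $\delta>0$ such that

$$
\sup_{b\in B_r}\|\ell_z(b)-\ell_{x^*}(b)\|<\alpha\qquad\text{whenever }\|\pi(z-x^*)\|<\delta. \tag{3.8}
$$

Fix such a point $z\in R\cap\Omega$ and a recovery sequence $\{c_n\}$ for it. Put $\beta=1+\sup_n\|c_n\|$, and choose $\rho$ with

$$
\rho\alpha>r+\beta\sqrt{2r}+\beta^2/2. \tag{3.9}
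$$

Let $\theta=d_D\circ F$. By (3.5), $\theta(c_n)\to0$. Proposition 2.3(a) provides $y_n$ with $\|y_n-c_n\|\le1/n$ such that $\frac12\|\cdot-y_n\|^2+\rho\theta$ attains its minimum on $C$ at some $k_n$. Comparison with $c_n$ gives

$$
\tfrac12\|k_n-y_n\|^2\le\frac1{2n^2}+\rho\theta(c_n)\to0.
$$

Hence $k_n-c_n\to0$, and $\{k_n\}$ is also a recovery sequence for $z$. By Remark 3.2 and (3.8), for all large $n$,

$$
\sup_{b\in B_r}\|\ell_{k_n}(b)-\ell_{x^*}(b)\|\le\alpha. \tag{3.10}
$$

Fix such an $n$ and write $k=k_n$, $y=y_n$. It suffices to prove that $k\in K$.

First, $k$ minimizes $g_y+\rho\theta$ on all of $X$. Indeed, let $w\in\operatorname{dom}g$. Take $\bar w$ from Lemma 3.1, applied with $y$ in place of $x$, and let $\{b_j\}$ be a recovery sequence for $\bar w$. By (3.5),

$$
(g_y+\rho\theta)(w)\ge(g_y+\rho\theta)(\bar w)=\lim_j\,(q_y+\rho\theta)(b_j)\ge(g_y+\rho\theta)(k).
$$

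Suppose now that $F(k)\notin D$. Then $d_D$ is differentiable at $F(k)$. Its gradient $\eta$ is a unit vector satisfying $\langle\eta,d-F(k)\rangle\le0$ for all $d\in D$. By (3.7), choose $b\in B_r$ and $d\in D$ with $\ell_{x^*}(b)-d=-2\alpha\eta$. Using (3.10), we get

$$
\theta'(k)(b-k)=\langle\eta,\ell_k(b)-d\rangle+\langle\eta,d-F(k)\rangle\le-\alpha.
$$

Compare $k$ with $k+t(b-k)$, use the convexity of $g_y$, and let $t\downarrow0$. Since $\|y\|\le\beta$ and $g_y\ge-q(y)$, this gives

$$
\rho\alpha\le g_y(b)-g_y(k)\le r+\beta\sqrt{2r}+\beta^2/2,
$$

contrary to (3.9). Therefore $k\in K$, and (R3) holds.

*Proof of* (3.6). The inclusion follows from Lemma 3.4. Since $S$ and $\ell_{x^*}^{-1}(D)$ agree near $x^*$, Proposition 2.3(c), applied to $g$ and to $\mathbf I_{\hat C}$, gives

$$
\partial(g+\mathbf I_S)(x^*)=\partial g(x^*)+G,\qquad N_{\hat C\cap S}(x^*)=N_{\hat C}(x^*)+G. \tag{3.11}
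$$

Together with (2.2), this completes (a).

*Proof of* (b). By (3.11), the BCQ relative to $\hat C$ is equivalent to

$$
G\subseteq N_{\hat C}(x^*)+M. \tag{3.12}
$$

As $\operatorname{dom}g\subseteq\hat C$, we have $\partial g(x^*)+N_{\hat C}(x^*)=\partial g(x^*)$. So (3.12) implies $\partial g(x^*)+G=\partial g(x^*)+M$, which is the envelope BCQ.

Conversely, assume the envelope BCQ and the closedness condition. Let $\Lambda=\prod_i\Lambda_i$, where $\Lambda_i=\mathbb R_+\partial H_i(F_i(x^*))$ for active $i$ and $\Lambda_i=\{0\}$ otherwise. Then $\Lambda$ is a closed convex cone in $N_D(F(x^*))$, and $M=F'(x^*)^\top\Lambda$. Let $u\in G$. Since $x^*\in\partial g(x^*)$, for each $j\in\mathbb N$ we can write

$$
x^*+ju=w_j+F'(x^*)^\top\eta_j,\qquad w_j\in\partial g(x^*),\quad\eta_j\in\Lambda.
$$

If $\eta_j\ne0$, choose $b\in B_r$ and $d\in D$ with $\ell_{x^*}(b)-d=-2\alpha\eta_j/\|\eta_j\|$. Because $\langle\eta_j,d-F(x^*)\rangle\le0$,

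$$
2\alpha\|\eta_j\|\le\langle w_j-x^*-ju,\,b-x^*\rangle\le r+\|x^*+ju\|\big(\sqrt{2r}+\|x^*\|\big).
$$

Thus $\{\eta_j/j\}$ is bounded. Along a subsequence, $\eta_j/j\rightharpoonup\eta\in\Lambda$ and $w_j/j\rightharpoonup u-F'(x^*)^\top\eta$. For $c\in C$ we have $\langle w_j,c-x^*\rangle\le q(c)-q(x^*)$. Dividing by $j$ and passing to the limit shows that $u-F'(x^*)^\top\eta\in N_{\hat C}(x^*)$. This proves (3.12). $\square$

Theorems 3.5 and 3.8 together give the second main result.

**COROLLARY 3.9.** *Under the hypotheses of Theorem 3.8, suppose that $K\subseteq S$. If the convexified system satisfies the BCQ relative to $\hat C$ at $x^*$, then $x^*$ has the perturbation property. The converse holds if $\mathbb R_+\partial H_i(F_i(x^*))$ is closed for each $i\in I(x^*)$.*

*Remark 3.3.* Suppose that some $b\in\operatorname{conv}C$ satisfies $\tilde A_i(b)<0$ for all $i\in I(x^*)$. Moving $b$ toward $x^*$, we may assume that $\ell_{x^*}(b)\in\operatorname{int}D$, so (3.4) holds. Each active $H_i$ takes a negative value, so the normal cone to $H_i^{-1}(\mathbb R_-)$ at $F_i(x^*)$ is $\mathbb R_+\partial H_i(F_i(x^*))$. Hence $G=M$. By (3.11), which uses only (3.4), both conditions of Definition 2.2 hold.

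The next example shows that Theorem 3.5 also decides cases in which Robinson's condition fails.

*Example 3.1.* Let $C=\{z\in\mathbb R^3:\|z\|=1,\ z_3\ge0\}$ and $E=\mathbb Re_3$. Each $P_C(y)$ is a point, the equator, or all of $C$. So $C$ has convex shadows on $E$, and Corollary 3.6 applies, with the BCQ taken relative to the half-ball $\hat C$.

For the constraint $z_3\le0$ and $x^*=e_1$, both sides of the BCQ equal $\mathbb R_+e_1+\mathbb Re_3$. Thus the perturbation property holds. Here $K$ is a circle, and $e_1\in P_K(0)$ although $0\in\operatorname{conv}K$. For the constraint $1-z_3\le0$ and $x^*=e_3$, the two sides are $\mathbb R^3$ and $\mathbb Re_3$, so the property fails. Condition (3.4) fails in both cases.

## 4. Necessity of the assumptions

Two lemmas prepare the converse of Corollary 3.9.

**LEMMA 4.1.** *Suppose that every $F_i$ is affine, that $K\ne\emptyset$, and that every point of $K$ has the perturbation property. Then $\inf_Kq_x\le g_x(z)$ for all $x\in X$ and $z\in\Omega\cap\operatorname{dom}g$.*

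*Proof.* First suppose that there is $x^*\in P_K(x)$. By (2.3), $x-u\in\partial g(x^*)$ for some $u\in M$. Since $\Omega\subseteq S$,

$$
g_x(z)-q_x(x^*)\ge-\langle u,z-x^*\rangle\ge0.
$$

Such points $x$ are dense by Proposition 2.3(a), and both sides of the asserted inequality are continuous in $x$. $\square$

**LEMMA 4.2.** *Suppose that $C$ does not have convex shadows on $E$. Then there are $y\in X$, $z\in\operatorname{dom}g$, and a finite-dimensional subspace $E_0\subseteq E$, with orthogonal projection $\pi_0$, such that $\pi_0C\ne\{\pi_0z\}$ and*

$$
\inf_{c\in C}\big\{q_y(c)+\omega(\pi_0(c-z))\big\}>g_y(z) \tag{4.1}
$$

*for every continuous $\omega:E_0\to\mathbb R_+$ that vanishes only at $0$.*

*Proof.* Choose $y$ and $z\in\operatorname{conv}W_C(y)$ with $\pi z\notin\pi W_C(y)$. Since $\pi W_C(y)$ is weakly closed in $E$, there is a finite-dimensional $E_0\subseteq E$ with $\pi_0z\notin\pi_0W_C(y)$. In particular, $\pi_0C\ne\{\pi_0z\}$.

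By Lemma 2.4(c) and (2.1), $g_y(z)=\inf_Cq_y$. If (4.1) failed, there would be a minimizing sequence $\{c_n\}$ for $y$ with $\omega(\pi_0(c_n-z))\to0$. A weak subsequential limit $w$ would satisfy $w\in W_C(y)$ and $\pi_0w=\pi_0z$, which is impossible. $\square$

**THEOREM 4.3.** *For a nonempty closed set $C\subseteq X$ and a closed subspace $E$, the following statements are equivalent:*

(i) *$C$ has convex shadows on $E$.*

(ii) *For every system* (NIS) *carried by $E$ and compact along $C$, the perturbation property holds at each $x^*\in K$ for which $K\subseteq S$, Robinson's condition, and the BCQ relative to $\hat C$ hold.*

(iii) *For every finite system $\langle a_i,\cdot\rangle\le\beta_i$ with linearly independent $a_i\in E$ that is satisfied strictly at some point of $C$, every point of $K$ has the perturbation property.*

*Proof.* Corollary 3.9 gives (i)$\Rightarrow$(ii). Remarks 3.2 and 3.3 and Proposition 3.3(b) give (ii)$\Rightarrow$(iii).

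Suppose that (i) fails, and take $y,z,E_0$ from Lemma 4.2. Choose $c_0\in C$ with $\pi_0c_0\ne\pi_0z$. The open half-space $\{a\in E_0:\langle a,c_0-z\rangle<0\}$ contains a basis $a_1,\dots,a_m$ of $E_0$. The system

$$
\langle a_i,\cdot-z\rangle\le0,\qquad i=1,\dots,m,
$$

is satisfied at $z$, and strictly at $c_0$. Put $x=y+\sum_ia_i$. For $c\in K$,

$$
q_x(c)-g_x(z)=q_y(c)+\sum_{i=1}^m|\langle a_i,c-z\rangle|-g_y(z).
$$

By (4.1), $\inf_Kq_x>g_x(z)$. Lemma 4.1 now shows that (iii) fails. $\square$

A single ball constraint, which need not be compact along $C$, already forces convexity.

**PROPOSITION 4.4.** *The set $C$ is convex if and only if, for all $b\in C$ and $\tau>0$, every feasible point has the perturbation property with respect to $C$ and the constraint $\|\cdot-b\|^2\le\tau^2$.*

*Proof.* Regard the constraint as (NIS) with $Y=X$ and $F_1$ the identity. If $C$ is convex, apply Corollary 3.9 and Remark 3.3.

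Otherwise, take $z\in(\operatorname{conv}C)\setminus C$ and $b\in C$, and put $u=z-b$ and $\tau=\|u\|$. For $c\in K$, the inequality $\|c-z+u\|\le\|u\|$ gives $\langle u,c-z\rangle\le-\frac12d_C(z)^2$. Therefore

$$
\inf_Kq_{tu}-g_{tu}(z)\ge\tfrac t2\,d_C(z)^2-g(z)>0
$$

for large $t$. By Lemma 4.1, the perturbation property fails at some point of $K$. $\square$

*Remark 4.1.* The ball constraints satisfy (R1), (R2), Robinson's condition, and both forms of the BCQ. Hence, for every nonconvex $C$ with convex shadows on $X$, condition (R3) cannot be removed from Theorem 3.5, and compactness cannot be removed from Corollary 3.9. Such sets are given in section 5.

When the perturbation property is required throughout $K$, condition (R1) can be replaced by a necessary and sufficient one.

**THEOREM 4.5.** *Suppose that $C$ has convex shadows on $E$, that* (NIS) *is carried by $E$, and that $F$ factors compactly. Let $K\ne\emptyset$, and assume Robinson's condition and the BCQ relative to $\hat C$ at every point of $K$. Then the following statements are equivalent:*

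(i) *Every point of $K$ has the perturbation property.*

(ii) *$K$ has convex shadows on $E$.*

(iii) *Every point of $\operatorname{conv}K$ satisfies* (NIS).

*Proof.* Let $g^K$ be the envelope of $K$. By Theorem 3.8, at every $x^*\in K$,

$$
P_K^{-1}(x^*)\subseteq\partial(g+\mathbf I_S)(x^*)=\partial g(x^*)+M. \tag{4.2}
$$

(i)$\Rightarrow$(ii). If (ii) fails, Lemma 4.2 applied to $K$ gives $y$, $z$, and $\psi=\frac12\|\pi_0(\cdot-z)\|^2$ with

$$
\inf_K\,(q_y+\psi)>g^K_y(z). \tag{4.3}
$$

The left-hand side is finite and concave in $y$, and it is bounded below by $-q(y)$. So both sides are continuous in $y$. By Proposition 2.3(a), we may change $y$ slightly so that (4.3) persists and the infimum is attained at some $x^*\in K$. Lemma 3.4, (4.2), and (i) give

$$
y-\nabla\psi(x^*)\in\partial g(x^*)+M=P_K^{-1}(x^*)=\partial g^K(x^*).
$$

Thus $x^*$ minimizes the convex function $g^K_y+\psi$ on $X$. Since $\psi(z)=0$, this contradicts (4.3).

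(ii)$\Rightarrow$(iii). Let $z\in\operatorname{conv}K$. Lemma 3.1 applied to $K$ gives $k_n\in K$ with $k_n\rightharpoonup\bar z$ and $\pi\bar z=\pi z$. Then $F(z)=F(\bar z)=\lim F(k_n)\in D$.

(iii)$\Rightarrow$(i). For $x^*,k\in K$ and $t\in[0,1]$, we have $F(x^*+t(k-x^*))\in D$. Differentiating at $t=0$ shows that $M\subseteq G\subseteq N_K(x^*)$. If $x=w+u$ with $w\in\partial g(x^*)$ and $u\in M$, then

$$
q_x(k)-q_x(x^*)=q_w(k)-q_w(x^*)-\langle u,k-x^*\rangle\ge0\qquad\forall k\in K.
$$

So equality holds in (4.2), which is (2.3). $\square$

## 5. Inequality systems over some nonconvex sets

We first describe sets for which one can take $E=X$.

**PROPOSITION 5.1.** *Suppose that for all $a,b\in C$ there are $c_n\in C$ with*

$$
c_n\rightharpoonup\tfrac12(a+b),\qquad\limsup q(c_n)\le\tfrac12\big(q(a)+q(b)\big).
$$

*Then $C$ has convex shadows on every closed subspace.*

*Proof.* Let $a_k\rightharpoonup w$ and $b_k\rightharpoonup w'$ be minimizing sequences for $y$. The selection used in Lemma 2.4(a) gives $c_k\in C$ with

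$$
c_k-\tfrac12(a_k+b_k)\rightharpoonup0,\qquad q(c_k)\le\tfrac12\big(q(a_k)+q(b_k)\big)+1/k.
$$

Then $\{c_k\}$ is minimizing for $y$, so $\frac12(w+w')\in W_C(y)$. Being closed and midpoint convex, $W_C(y)$ is convex. $\square$

*Example 5.1.* (a) Let $C$ be the unit sphere of an infinite-dimensional $X$. Take $c_n=\frac12(a+b)+\frac12\|a-b\|e_n$, where $\{e_n\}$ is orthonormal and orthogonal to $a$ and $b$.

(b) Let $X=L^2([0,1];\mathbb R^d)$, and let $C$ consist of the functions with values in a nonempty closed set $U\subseteq\mathbb R^d$. Take $c_n=\frac12(a+b)+\frac12r_n(a-b)$, where $r_n$ are the Rademacher functions. Here $P_C$ acts pointwise. Suppose that $F$ factors compactly, that $K\subseteq S$, and that the Slater condition of Remark 3.3 holds at $x^*\in K$. By Corollary 3.9, $x^*\in P_K(x)$ if and only if

$$
x^*(s)\in P_U\Big(x(s)-\sum_{i\in I(x^*)}\lambda_ih_i(s)\Big)\quad\text{for almost every }s
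$$

for some $\lambda_i\ge0$ and $h_i\in\partial A_i(x^*)$. For finitely many linear constraints, pointwise rules of this type are classical consequences of Lyapunov's theorem; compare [2].

In finite dimensions, nonconvex examples arise from proper subspaces $E$. Regard $X=\mathbb C^{n\times p}$ as a real Hilbert space with the Frobenius norm.

**PROPOSITION 5.2.** *Let $1\le r<\min\{n,p\}$ and $C=\{Z:\operatorname{rank}Z\le r\}$. Then $C$ has convex shadows on every subspace of real dimension at most two, but not on every subspace of real dimension three.*

*Proof.* Each $Z\in C$ satisfies $Z=ZQ$ for some orthogonal projector $Q$ of rank $r$. For $Z_0\in X$,

$$
\|Z_0-Z\|^2=\|Z_0Q-Z\|^2+\|Z_0\|^2-\operatorname{tr}(Z_0^HZ_0Q).
$$

So $P_C(Z_0)$ consists of the matrices $Z_0Q$ for which $Q$ maximizes the trace. Let $\mu$ be the $r$th largest eigenvalue of $Z_0^HZ_0$. The maximizers are $Q_0+Q_1$, where $Q_0$ is the spectral projector for the eigenvalues greater than $\mu$, and $Q_1$ is any orthogonal projector of rank $k=r-\operatorname{rank}Q_0$ within the $\mu$-eigenspace.

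Every real-linear map from the Hermitian operators on that eigenspace to $\mathbb R^2=\mathbb C$ has the form $Q_1\mapsto\operatorname{tr}(BQ_1)$. The image of the rank-$k$ projectors is the $k$-numerical range of $B$, which is convex by Berger's theorem [10, Problem 211]. This proves the first assertion.

For the second, let $Z_0$ have diagonal entries $2,\dots,2,1,1,0,\dots,0$, with $r-1$ entries equal to $2$, and zeros elsewhere. Then $P_C(Z_0)$ is a translate of the set of rank-one orthogonal projectors in a $2\times2$ block, which is a round two-dimensional sphere. Its projection onto the three-dimensional subspace parallel to its affine hull is not convex. $\square$

*Example 5.2.* Let $C$ be as in Proposition 5.2, so that $\operatorname{conv}C=X$. Let $u=\langle B_1,\cdot\rangle$ and $v=\langle B_2,\cdot\rangle$, where $B_1,B_2$ are linearly independent over $\mathbb R$. Consider the system

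$$
1-u(Z)v(Z)\le0,\qquad -u(Z)\le0.
$$

The first function is nonconvex, but $\Omega$ is convex. At every feasible point the second constraint is inactive and the first has nonzero gradient. Thus Remark 3.3 and Theorem 4.5 apply. A matrix $Z\in K$ is a global best approximation to $Z_0$ from $K$ if and only if it is a rank-$r$ truncated singular value decomposition of

$$
Z_0+\lambda\big(v(Z)B_1+u(Z)B_2\big)
$$

for some $\lambda\ge0$ with $\lambda\,(1-u(Z)v(Z))=0$.

## REFERENCES

[1] E. ASPLUND, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc., 144 (1969), pp. 235–240.

[2] R. J. AUMANN AND M. PERLES, *A variational problem arising in economics*, J. Math. Anal. Appl., 11 (1965), pp. 488–503.

[3] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] V. CHANDRASEKARAN, T. DUFF, J. I. RODRIGUEZ, AND K. SHU, *Lagrangian dual sections: A topological perspective on hidden convexity*, preprint, arXiv:2510.06112, 2025.

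[5] F. H. CLARKE, YU. S. LEDYAEV, R. J. STERN, AND P. R. WOLENSKI, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] R. CORREA, A. HANTOUTE, AND P. PÉREZ-AROS, *On the Klee–Saint Raymond's characterization of convexity*, SIAM J. Optim., 26 (2016), pp. 1312–1321.

[7] F. DEUTSCH, W. LI, AND J. D. WARD, *Best approximation from the intersection of a closed convex set and a polyhedron in Hilbert space, weak Slater conditions, and the strong conical hull intersection property*, SIAM J. Optim., 10 (1999), pp. 252–268.

[8] D. H. FANG, C. LI, AND K. F. NG, *Constraint qualifications for optimality conditions and total Lagrange dualities in convex infinite programming*, Nonlinear Anal., 73 (2010), pp. 1143–1159.

[9] C. GRUSSLER, A. RANTZER, AND P. GISELSSON, *Low-rank optimization with convex constraints*, IEEE Trans. Automat. Control, 63 (2018), pp. 4000–4007.

[10] P. R. HALMOS, *A Hilbert Space Problem Book*, 2nd ed., Springer, New York, 1982.

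[11] D. HOU, T. TANG, K.-C. TOH, AND S. WANG, *On the efficient computation of proximal operators of affine-constrained nonconvex functions*, preprint, arXiv:2602.23626, 2026.

[12] A. D. IOFFE, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[13] V. JEYAKUMAR AND H. MOHEBI, *Characterizing best approximation from a convex set without convex representation*, J. Approx. Theory, 239 (2019), pp. 113–127.

[14] C. LI AND X. Q. JIN, *Nonlinearly constrained best approximation in Hilbert spaces: The strong CHIP and the basic constraint qualification*, SIAM J. Optim., 13 (2002), pp. 228–239.

[15] C. LI AND K. F. NG, *On best approximation by nonconvex sets and perturbation of nonconvex inequality systems in Hilbert spaces*, SIAM J. Optim., 13 (2002), pp. 726–744.

[16] C. LI AND K. F. NG, *Constraint qualification, the strong CHIP, and best approximation with convex constraints in Banach spaces*, SIAM J. Optim., 14 (2003), pp. 584–607.

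[17] C. LI AND K. F. NG, *On constraint qualification for an infinite system of convex inequalities in a Banach space*, SIAM J. Optim., 15 (2005), pp. 488–512.

[18] H. MOHEBI, *Constrained best approximation with nonsmooth nonconvex constraints*, preprint, arXiv:1903.07723, 2019.

[19] S. M. ROBINSON, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[20] J. SAINT RAYMOND, *Characterizing convex functions by variational properties*, J. Nonlinear Convex Anal., 14 (2013), pp. 253–262.

[21] M. SONG AND Y. XIA, *Linear programming on the Stiefel manifold*, arXiv:2301.06918, 2023.
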